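\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{array}
\newtheorem{defs}{Definition}
\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}[lem]{Theorem}
\newcommand{\OPT}{WCT_{OPT}}
\newcolumntype{P}[1]{>{\raggedright\arraybackslash}p{#1}}

\title{Scheduling Unrelated Crowd Workers by Conditional Expectations:\\ The Ratio 3/2 of EDTS Is Tight}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper examines the limits of a deterministic method for minimizing the total weighted completion time of tasks on unrelated crowd workers. Chen's EDTS algorithm solves a linear program (LP) and rounds it, one task at a time, by conditional expectations. Its proven ratio is $3/2$, but it is nearly optimal in experiments, and it is optimal on the standard example on which randomized rounding loses a factor of $3/2$. We show that the ratio is nevertheless tight. For the time-indexed LP, our instances have a unique LP optimum, and they cover rounding in input order, in steepest-descent order, and in uniformly random order. For the random order, the bound persists after local search. The input-order bound also applies to the DTS algorithm, which was proposed as a derandomization of a $1.45$-approximation algorithm. For the interval-indexed LP with parameter $\epsilon\in(0,1]$, we prove a lower bound of $3/2-2\epsilon^2$, and of $3/2$ when $2$ is an integer power of $1+\epsilon$. It holds simultaneously for every optimal LP solution and every rounding order, even after local search. Finally, the integrality gap of this LP is at least $3/2+\epsilon/4$, and it tends to this value as the first interval shrinks. The constructions need no contact delays, so they also apply to unrelated machines.
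\end{abstract}

\section{Introduction}\label{sec:intro}
In mobile crowdsourcing, a requester hands tasks to other users of a mobile social network and collects the results when they meet again. The users differ in how quickly they perform each task and in how often they meet the requester. Chen~\cite{Chen} models this as scheduling on unrelated machines with an additive contact delay for each crowd worker. The objective is the total weighted completion time.

The algorithm that Chen implements is EDTS (Efficient Deterministic Time-indexed Scheduling). It regards an LP solution as a random assignment and fixes the tasks one by one, each time minimizing the expected cost. Its analysis shows only that these steps do no harm, which gives the ratio $3/2$ of independent randomized rounding. In practice the steps help a great deal: on small instances, the polynomial-time version of EDTS is on average within $0.4\%$ of the optimum~\cite{Chen}.

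One may therefore hope that EDTS has a better ratio, perhaps after a change of the rounding order or a final round of local search. This would give a very simple way past $3/2$. The known lower bound for independent rounding does not rule it out. That bound takes $m$ unit tasks and $m$ identical workers and spreads every task evenly~\cite{BSS}. On this example EDTS sends every task to an empty worker and is optimal. Moreover, the LP has integral optimal solutions, so a solver need not return the bad one. This paper constructs instances on which these remedies fail.

\subsection{Related Work}
For unrelated machines, Schulz and Skutella~\cite{SS} obtained the ratio $3/2+\epsilon$ from an interval-indexed LP. Skutella~\cite{Skutella} and Sethuraman and Squillante~\cite{SeSq} obtained $3/2$ from convex programs. These algorithms round independently, and derandomization by conditional expectations already appears in~\cite{SS,Skutella}. Bansal \textit{et al.}~\cite{BSS} went below $3/2$ by dependent rounding. Later ratios include $1.45$ by Im and Li~\cite{IL}, $1.36+\epsilon$ by Li~\cite{Li}, and $1.3168+\epsilon$ by Tong and Xu~\cite{TX}. Chen~\cite{Chen} carried the ratios $1.45$ and $3/2$ over to crowd workers with contact delays.

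The closest negative results are the following.
\begin{itemize}
\item \textbf{Rounding and relaxations:} Besides the example above, Bansal \textit{et al.}~\cite{BSS} gave an integrality gap of $3/2$ for the convex program. Their gap instance has many short jobs on one machine and a long job spread over many machines. We reuse both ingredients. The interval-indexed LP bounds each task separately, so in our instances each task has to play both roles.
\item \textbf{Local search:} Correa and Mu\~noz~\cite{CM} showed that moving one job at a time has ratio $(3+\sqrt5)/2$ on unrelated machines; see also Kashaev~\cite{Kashaev}. Ga{\l}\k{a}zka and Wdowicka~\cite{GW} determined locality gaps for unit tasks with eligibility restrictions. These results concern the worst local optimum, whereas we need the local optimum reached from a rounded LP solution to be bad. Our layered trees follow a pattern familiar from selfish and greedy load balancing~\cite{STZ,CFKKM}.
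\end{itemize}
We are not aware of an earlier matching lower bound for the derandomized rounding.

\subsection{Our Contributions}
All lower bounds below hold for every way of breaking ties.
\begin{itemize}
\item \textbf{EDTS has ratio exactly $3/2$ (Theorems~\ref{thm:input} and~\ref{thm:steep}).} With the time-indexed LP, this holds for the input order and for the order that always takes the most profitable step. The LP optimum is unique, so the choice of solver does not matter. In input order, the DTS algorithm of~\cite{Chen} also has ratio at least $3/2$. Thus DTS does not inherit the ratio $1.45$ of the randomized algorithm from which it is derived.
\item \textbf{A random order and local search do not help (Theorem~\ref{thm:random}).} With the time-indexed LP and a uniformly random order, followed by local search, the ratio can be arbitrarily close to $3/2$ with probability at least $1-2^{-n^c}$. Here $n$ is the number of tasks, and $c>0$ depends on the desired distance from $3/2$.
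\item \textbf{For the polynomial-time version, all orders fail on one instance (Theorem~\ref{thm:every}).} For $\epsilon\in(0,1]$, we prove a lower bound of at least $3/2-2\epsilon^2$ that holds for all optimal solutions of the interval-indexed LP and all orders. The bound is $3/2$ if $2$ is an integer power of $1+\epsilon$. It is $1.48$ for the value $\epsilon=1/2$ used in~\cite{Chen}. No reassignment of up to $n^c$ tasks improves the output.
\item \textbf{Integrality gap (Theorem~\ref{thm:gap}).} For $\epsilon\in(0,1]$, the gap of the interval-indexed LP is at least $3/2+\epsilon/4$. We give an upper bound that tends to the same value as the first interval shrinks.
\end{itemize}
Table~\ref{tab:cmp} sets these bounds beside the known guarantees.

\begin{table}[t]
\centering\small
\caption{Guarantees and Lower Bounds}\label{tab:cmp}
\renewcommand{\arraystretch}{1.15}
\begin{tabular}{|P{2.4in}|P{1.1in}|P{1.1in}|P{1.1in}|}
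\hline
Algorithm or quantity & LP & Upper bound from~\cite{Chen} & Lower bound in this paper\\ \hline
EDTS, input or steepest order & time-indexed & $3/2$ & $3/2$\\ \hline
EDTS, random order, local search & time-indexed & $3/2$ & $3/2$\\ \hline
DTS, input order & time-indexed & none proved & $3/2$\\ \hline
EDTS, best order, local search & interval-indexed & $3/2+\epsilon/2$ & $3/2-2\epsilon^2$\\ \hline
Integrality gap & interval-indexed & $3/2+\epsilon/2$ & $3/2+\epsilon/4$\\ \hline
\end{tabular}
\end{table}

\subsection{Organization}
Section~\ref{sec:prelim} defines the problem and the algorithms. Section~\ref{sec:time} treats the input order and the steepest order. Section~\ref{sec:tree} gives the lower bounds that survive local search, and Section~\ref{sec:gap} bounds the integrality gap. Section~\ref{sec:disc} discusses numerical values, and Section~\ref{sec:concl} lists what remains open. The proofs are in the appendices.

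\section{Notation and Preliminaries}\label{sec:prelim}
There is a set $\mathcal M$ of $m$ crowd workers and a set $\mathcal J$ of $n$ tasks. Task $j$ has weight $w_j>0$ and service time $p_{ij}>0$ on worker $i$. Worker $i$ has contact delay $\Phi_i\ge0$. The completion time $C_j$ of a task on worker $i$ is $\Phi_i$ plus the service times of the task and its predecessors. The cost of a schedule is $\sum_jw_jC_j$, and $\OPT$ is the least cost. Each worker processes its tasks in non-increasing order of $w_j/p_{ij}$, which is optimal~\cite{Smith}. We therefore identify a schedule with an assignment. We write $u^+=\max\{u,0\}$.

\paragraph{The two LPs.}
The time-indexed LP is defined for integer service times and a horizon $T\ge\sum_j\max_ip_{ij}$. It has a variable $x_{ijs}\ge0$ for each integer start time $0\le s\le T-p_{ij}$, viewed as a rectangle of height $x_{ijs}$ over $[s,s+p_{ij}]$:
\begin{equation}\label{LP:T}
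\min\sum_{i,j,s}w_j(\Phi_i+s+p_{ij})x_{ijs}\quad\text{s.t.}\quad
\sum_{i,s}x_{ijs}=1\ \ \forall j,\qquad
\sum_j\sum_{t-p_{ij}\le s<t}x_{ijs}\le1\ \ \forall i,t.
\end{equation}
For the interval-indexed LP, fix $\epsilon,\nu\in(0,1]$ and put $\delta=\nu\min_{i,j}p_{ij}$. Chen takes $\nu=\epsilon/2$. Let $\tau_{-1}=0$, and let $\tau_\ell=\delta(1+\epsilon)^\ell$ and $I_\ell=(\tau_{\ell-1},\tau_\ell]$ for $\ell\ge0$. The LP uses enough intervals to reach $\sum_j\max_ip_{ij}$. It minimizes $\sum_jw_jC_j$ over $x_{ij\ell}\ge0$ subject to
\begin{subequations}\label{LP:I}
\begin{align}
&\sum_{i,\ell}x_{ij\ell}=1\quad\forall j,\qquad\qquad \sum_jp_{ij}x_{ij\ell}\le|I_\ell|\quad\forall i,\ell,\label{I:a}\\
&C_j\ge\sum_{i,\ell}x_{ij\ell}\Big(\Phi_i+\tau_{\ell-1}+\frac{p_{ij}}2\Big),\qquad
C_j\ge\sum_{i,\ell}x_{ij\ell}(\Phi_i+p_{ij})\quad\forall j.\label{I:b}
\end{align}
\end{subequations}
Its optimal value is $LP_I^*$. In either LP, $y_{ij}$ denotes the total mass of task $j$ on worker $i$.

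\paragraph{The algorithms.}
If each task $j$ independently chooses worker $i$ with probability $y_{ij}$, the expected cost is
\[
F(y)=\sum_{i,j}w_j(\Phi_i+p_{ij})y_{ij}+\sum_i\sum_{j<j'}\min\{w_jp_{ij'},w_{j'}p_{ij}\}\,y_{ij}y_{ij'}.
\]
The \emph{marginal cost} of task $j$ on worker $i$ is
\[
\partial_{ij}=w_j(\Phi_i+p_{ij})+\sum_{j'\ne j}\min\{w_jp_{ij'},w_{j'}p_{ij}\}\,y_{ij'}.
\]
Assigning $j$ to $i$ means moving all the mass of $j$ to $i$. This lowers $F$ by the \emph{gain} $\sum_{i'}y_{i'j}\partial_{i'j}-\partial_{ij}$.

EDTS starts from an optimal solution of LP~\eqref{LP:T}. It takes each task once and assigns it to a worker of least marginal cost among all workers. Its polynomial-time version starts from LP~\eqref{LP:I} instead. The algorithm in~\cite{Chen} runs through the tasks in the \emph{input order}. We also consider a uniformly \emph{random order}, and the \emph{steepest order}, which always takes an unassigned task and a worker with the largest gain. In every order $F$ is non-increasing. Hence the guarantees of~\cite[Theorems~6.1 and~6.3]{Chen}, namely $3/2$ for LP~\eqref{LP:T} and $3/2+\epsilon/2$ for LP~\eqref{LP:I} with $\nu=\epsilon/2$, hold in every order.

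DTS~\cite[Appendix~C]{Chen} works like EDTS, but it first divides the rectangles of LP~\eqref{LP:T} into groups and then minimizes a modified form of $F$. The delay that an \emph{unassigned} task causes to a later task is multiplied by $1-0.1561$ for certain pairs within a group. All other terms are unchanged. In particular, delays caused by assigned tasks count in full.

\emph{Local search} repeatedly moves one task to another worker so that the cost strictly decreases, choosing among such moves arbitrarily. A schedule is \emph{$k$-optimal} if no reassignment of at most $k$ tasks lowers its cost.

\paragraph{Conventions for the instances.}
All our instances have $\Phi_i=0$. A common positive delay adds the same constant to every objective and changes no decision, so a sufficiently small one works equally well. We list only some worker--task pairs. Every other pair has service time $Z$, a large integer chosen last. It is so large that $Z\min_jw_j$ exceeds twice every cost and marginal cost that can arise on listed pairs alone. A worker listed for only one task is \emph{private} to that task.

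\section{Lower Bounds for the Time-indexed Approach}\label{sec:time}
We first show how to force LP~\eqref{LP:T} to spread tasks evenly, although a nearly optimal integral solution exists.

\begin{defs}
A \emph{block} consists of $d\ge2$ workers and at most $d$ tasks. Each task of the block has the same service time on all $d$ workers, and these service times are distinct multiples of $d$. Consider an instance with integer service times and disjoint blocks, in which each task outside the blocks has one private worker outside the blocks. The instance is \emph{regular} if the optimal solutions of LP~\eqref{LP:T} on the listed pairs are exactly the feasible solutions of the following form: all tasks start at time $0$, block tasks use only their own block, and the other tasks use only their private workers.
\end{defs}

\begin{lem}\label{lem:force}
To a regular instance one can add \emph{auxiliary} tasks, each listed on one block worker only, so that the following hold.
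\begin{enumerate}
\item[(a)] LP~\eqref{LP:T} has a unique optimal solution. In it, each block task has mass $1/d$ on every worker of its block, each other original task is on its private worker, and each auxiliary task is on its listed worker.
\item[(b)] When only listed pairs are used, the auxiliary tasks add less than $1$ to the cost of any schedule and to any marginal cost of an original task.
\end{enumerate}
Each block worker receives $p^*+d$ auxiliary tasks, where $p^*$ is the largest service time of a task on its own block.
\end{lem}

The auxiliary tasks fill the capacity that the block tasks leave free. Their cost is convex in this capacity and has a kink exactly at the even solution. The proof is in Appendix~\ref{app:time}, together with those of the next two theorems.

\subsection{The Input Order}
Fix integers $d\ge2$ and $B\ge1$. The instance has one block with $d$ workers and tasks $1,\dots,d$ of weight $1$. Task $j$ has service time $p_j=d(B+j)$ on the block. For $j<d$, it also has a private worker with service time
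\[
q_j=(2d-j)(B+j)-1.
\]
The auxiliary tasks of Lemma~\ref{lem:force} follow tasks $1,\dots,d$ in the input.

\begin{thm}\label{thm:input}
For every $\xi>0$ there is an instance on which LP~\eqref{LP:T} has a unique optimum and both EDTS and DTS, run in input order, have cost at least $(3/2-\xi)\OPT$. For DTS this holds for every choice of groups.
\end{thm}

Each task leaves the block to avoid delaying the later tasks, although those tasks then leave as well. The choice $d=11$ and $B=10^4$ already gives a ratio above $1.45$.

\subsection{The Steepest Order}
The steepest order would exploit the cheap private workers of the later tasks. To prevent this, we replace the private workers by other blocks, which become attractive only when their own tasks have left.

Fix $d\ge3$, $K\ge1$, and a large multiple $S$ of $2K$. There are blocks $\ell=1,\dots,K+d-1$, each with $d$ workers. Block $\ell$ has tasks $(\ell,k)$ for $0\le k<\min\{d,\ell\}$. Task $(\ell,k)$ has weight $1$ and service time $d(S+k)$ on its block. Its \emph{round} is $t=\ell-k$. If $k\ge1$ and $t\le K$, the task is also listed on every worker of block $t$, with service time
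\[
S\big(d+\min\{k,d-2\}-\gamma_t\big),\qquad\text{where }\gamma_t=\frac{K+1-t}{2K}.
\]
We again add the auxiliary tasks.

\begin{thm}\label{thm:steep}
For every $\xi>0$ there is an instance on which LP~\eqref{LP:T} has a unique optimum and EDTS in steepest order has cost at least $(3/2-\xi)\OPT$.
\end{thm}

The proof shows that the rounds are executed one after another and that round $t$ fills block $t$.

\section{Lower Bounds That Survive Local Search}\label{sec:tree}
We now build instances in which the best worker for a task is kept busy by many lighter tasks. Removing a few of them is never enough to make that worker attractive.

Fix a real $r\ge2$ and an integer $K\ge8$. Let $N$ be a positive multiple of $4K$, and put $\eta=1/K$ and $D=\lceil r(r-1)N\rceil$. Thus $\eta N\ge4$ and $D\ge2N$. Given $a_0\ge1$, define
\[
a_h=r^ha_0,\qquad w_h=(D/r)^h,\qquad b_h=(r-1+\eta)Na_{h-1}.
\]
Take a complete $D$-ary tree with its leaves at height $0$ and its root at height $K$. Each inner node has a \emph{tree worker}, and each node other than the root has a task. A task at height $h$ has weight $w_h$ and the following listed workers.
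\begin{center}
\begin{tabular}{|l|l|}
\hline
Worker & Service time\\ \hline
its \emph{parent}, the worker of the parent node & $a_h$\\
its \emph{home}, the worker of its own node (if $h\ge1$) & $b_h$\\
one or more private workers & $Na_h$\\ \hline
\end{tabular}
\end{center}
The $D$ tasks whose parent is worker $i$ are the \emph{children} of $i$, and $X_i$ is their total mass on $i$. We use two versions of the construction.
\begin{itemize}
\item The \emph{tree instance} has $a_0=1$, so $\delta=\nu$. Each task at height $h$ has $\lceil Na_h/\delta\rceil$ private workers.
\item The \emph{forest instance} has $r=2$ and $a_0=N^2$. It consists of $N$ copies of the tree, with one private worker per task. The roots also have tasks, which have no parent. The $N$ copies of each inner node form a block with $d=N$. All workers of the block are homes of all its tasks, and the task of copy $e\in\{1,\dots,N\}$ has service time $b_h+eN$ on them. This instance is regular (Lemma~\ref{lem:regular}), and we add the auxiliary tasks of Lemma~\ref{lem:force}.
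\end{itemize}

Since $D/r\le(r-1+\eta)N$, we have
\begin{equation}\label{eq:smith}
w_ha_{h-1}\le w_{h-1}b_h .
\end{equation}
The marginal cost of a task at height $h$ on a home $i$ is therefore at least
\begin{equation}\label{eq:block}
w_h(b_h+X_ia_{h-1})=w_hNa_h+w_ha_{h-1}\big(X_i-(1-\eta)N\big).
\end{equation}
Its marginal cost on a private worker is $w_hNa_h$. So the task avoids its home whenever $X_i>(1-\eta)N$.

\begin{defs}
A schedule is \emph{home-free} if it uses only listed pairs and puts no task on a home. It is \emph{trapped} if, in addition, $(1-\eta/2)N\le X_i\le N$ for every tree worker $i$.
\end{defs}

Define
\[
\rho(r)=\frac r{r-1}\Big(1-\frac1{2r(r-1)}\Big)=\frac32-\frac12\Big(\frac{r-2}{r-1}\Big)^2 .
\]

\begin{lem}\label{lem:trap}
The following hold in the tree instance and in the forest instance.
\begin{enumerate}
\item[(a)] Every home-free schedule has cost at least $\frac K{K+6}\,\rho(r)\,\OPT$.
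\item[(b)] Local search started from a trapped schedule ends in a trapped schedule that is $k$-optimal for every $k<\eta N/2$.
\end{enumerate}
\end{lem}

It remains to show that EDTS returns a trapped schedule. The proofs for this section are in Appendix~\ref{app:tree}.

\subsection{The Random Order}
\begin{thm}\label{thm:random}
For every $\xi>0$ there are $c>0$ and arbitrarily large instances on which LP~\eqref{LP:T} has a unique optimum and the following holds. With probability at least $1-2^{-n^c}$, EDTS in random order, followed by local search, returns an $n^c$-optimal schedule of cost at least $(3/2-\xi)\OPT$.
\end{thm}

In the forest instance, the LP spreads every non-leaf task over its homes. Each time such a task leaves, it makes room for one child on each of these workers. Children are rounded at twice the rate at which room is made, so the homes stay busy.

\subsection{Every Order for the Polynomial-Time Version}
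\begin{thm}\label{thm:every}
Fix $\epsilon,\nu\in(0,1]$, and let $r$ be the least integer power of $1+\epsilon$ that is at least $2$. For every $\xi>0$ there are $c>0$ and arbitrarily large instances with the following property. For every optimal solution of LP~\eqref{LP:I} and every order of the tasks, EDTS returns an $n^c$-optimal schedule of cost at least $(\rho(r)-\xi)\OPT$. Moreover, $\rho(r)\ge3/2-2\epsilon^2$, and $\rho(r)=3/2$ if $r=2$.
\end{thm}

Since the statement covers all orders, it covers every adaptive rule for choosing the order. Its main step is the next lemma, which says that the homes are blocked before the rounding begins.

\begin{lem}\label{lem:LPI}
For $r$ as in Theorem~\ref{thm:every}, every optimal solution of LP~\eqref{LP:I} on the tree instance uses only parents and private workers, and has $X_i>N$ for every tree worker $i$.
\end{lem}

\section{Integrality Gap of the Interval-Indexed LP}\label{sec:gap}
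The experiments in~\cite{Chen} divide the cost of each schedule by $LP_I^*$. The next theorem bounds the worst value of this quotient. Its upper bound is the argument of~\cite[Theorem~6.3]{Chen}, which follows~\cite{SS}, with the loss in the first interval kept separate.

\begin{thm}\label{thm:gap}
For $\epsilon,\nu\in(0,1]$, the supremum of $\OPT/LP_I^*$ over all instances is at least $3/2+\epsilon/4$. On every instance, with arbitrary contact delays, the polynomial-time version of EDTS has cost at most $(3/2+\epsilon/4+\nu/2)LP_I^*$.
\end{thm}

The proof is in Appendix~\ref{app:gap}. The lower bound uses a single tree worker and its children.

\section{Results and Discussion}\label{sec:disc}
Table~\ref{tab:num} evaluates the bounds for several values of $\epsilon$. For every $\epsilon\le1/2$ we have $r<2\sqrt2$ and hence $\rho(r)>1.39$. In this range, no rounding order makes the polynomial-time EDTS match the ratios of~\cite{Li,TX}, even with local search.

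\begin{table}[h]
\centering\small
\caption{Bounds for the Polynomial-Time Version with $\nu=\epsilon/2$}\label{tab:num}
\begin{tabular}{|c|c|c|c|}
\hline
$\epsilon$ & Ratio in the best order & Integrality gap & Upper bound on both~\cite{Chen}\\ \hline
$1$ & $\ge1.5$ & $\ge1.75$ & $2$\\
$1/2$ & $\ge1.48$ & $\ge1.625$ & $1.75$\\
$\sqrt2-1$ & $\ge1.5$ & $\ge1.603$ & $1.708$\\
$1/10$ & $\ge1.492$ & $\ge1.525$ & $1.55$\\ \hline
\end{tabular}
\end{table}

These bounds do not conflict with the experiments in~\cite{Chen}. Those experiments use random service times, whereas our service times are finely tuned and vary widely between workers.

\section{Concluding Remarks}\label{sec:concl}
With the time-indexed LP, EDTS has ratio exactly $3/2$ in input, steepest, and random order, and DTS has ratio at least $3/2$ in input order. With the interval-indexed LP, the ratio of EDTS in the best order tends to $3/2$ as $\epsilon$ and $\nu$ tend to $0$, even after local search.

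The results are limits of specific algorithms and do not show that the problem is hard to approximate. They also leave the randomized ratio $1.45$ of~\cite{IL,Chen} intact. Two questions remain open. First, for the time-indexed LP we use different instances for different orders, and we do not know whether some other adaptive order beats $3/2$. Second, for fixed $\epsilon$ and $\nu=\epsilon/2$, we have not closed the gaps in Table~\ref{tab:num}.

\appendix
\section{Proofs for Section~\ref{sec:time}}\label{app:time}

\begin{proof}[Proof of Lemma~\ref{lem:force}]
Let $V=p^*+d$. Give each block worker $V$ auxiliary tasks with service time $1$ and weights $\omega,2\omega,\dots,V\omega$. Part~(b) holds for all sufficiently small $\omega>0$. We prove~(a).

\emph{Step 1 (unlisted pairs and late rectangles).}
Let $P$ be the sum over all tasks of the largest listed service time. Put $T_1=(2P+1)P$ and take $Z>T_1$. Suppose a feasible solution has rectangles that end after $T_1$. Delete them, and reinsert their mass on listed workers in pieces of height at most $1/2$. The total area present is always at most $P$, so at most $2P$ unit slots of a worker have load above $1/2$. One of the $2P+1$ consecutive windows of length $P$ in $[0,T_1]$ contains no such slot, and the next piece fits there. The cost strictly decreases. Hence we may restrict the LP to listed pairs and horizon $T_1$. The resulting polytope does not depend on $\omega$ or $Z$.

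\emph{Step 2 (small $\omega$).}
The objective has the form $f+\omega g$, where $f$ is the cost of the original tasks. The polytope has finitely many vertices. So for small $\omega$, the optimal solutions are the minimizers of $g$ among the minimizers of $f$. Every optimal solution for the original tasks extends to the auxiliary tasks, by running them after time $p^*$. Thus the minimizers of $f$ are the feasible solutions whose original part has the form stated in the definition of regularity.

\emph{Step 3 (cost of the auxiliary tasks).}
Fix such a solution and a block, and let $p_j$ be the service time of block task $j$. For an integer $t\ge0$, the capacity that the block tasks leave on worker $i$ in $[0,t]$ is
\[
A_i(t)=t-\sum_jy_{ij}\min\{t,p_j\}\ge0 .
\]
Let $\Psi:[0,\infty)\to\mathbb R$ be the continuous function with slope $-(V-v)$ on $[v,v+1]$ for $v=0,\dots,V-1$ that vanishes on $[V,\infty)$. It is convex and has a kink at each of $1,\dots,V$.

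The cost of the auxiliary tasks on $i$ is the sum over $t\ge0$ of their fractional weight unfinished at time $t$. That weight is at least $\omega\Psi(A_i(t))$. Equality holds for all $t$ exactly when the free capacity is filled as early as possible in decreasing order of weight. Therefore, for given $y$, the best placement of the auxiliary tasks is unique, and the block contributes $\sum_t\sum_i\Psi(A_i(t))$ to $g$.

\emph{Step 4 (the even solution).}
The average of $A_i(t)$ over the block is $\bar A(t)=t-\frac1d\sum_j\min\{t,p_j\}$, which does not depend on $y$. By convexity, $\sum_i\Psi(A_i(t))\ge d\,\Psi(\bar A(t))$. The feasible choice $y_{ij}=1/d$ gives equality for every $t$, so every optimal solution does too.

Let $t\le V$ be a multiple of $d$. Then $\bar A(t)$ is an integer in $[0,V]$. If it is $0$, then all $A_i(t)$ are $0$. Otherwise it is a kink of $\Psi$, and equality again forces $A_i(t)=\bar A(t)$ for all $i$. Since the $p_j$ are distinct multiples of $d$,
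\[
d\,y_{ij}=A_i(p_j+d)-2A_i(p_j)+A_i(p_j-d).
\]
The right side does not depend on $i$. Hence $y_{ij}=1/d$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:input}]
Since $q_j>p_j$, task $j$ contributes at least $p_j$ to the LP, with equality exactly when it starts at time $0$ on the block. All tasks can do so together. The instance is therefore regular, and Lemma~\ref{lem:force} gives $y_{ij}=1/d$ on the block.

Let $j<d$, and suppose that tasks $1,\dots,j-1$ have gone to their private workers. In both algorithms, the terms that depend on the choice for $j$ are the completion time of $j$ and the delay that $j$, once assigned, causes to later tasks. DTS does not discount this delay. On a block worker, $j$ precedes tasks $j+1,\dots,d$, so these terms sum to at least
\[
p_j+\frac{d-j}d\,p_j=q_j+1 .
\]
On the private worker they sum to $q_j$, and on an unlisted worker to at least $Z$. So $j$ goes to its private worker.

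Consequently each task $j\le d$ has service time at least $(2d-j)B$, and the cost is at least $Bd(3d-1)/2$. Giving each task its own block worker shows that $\OPT\le d^2(B+d)+1$. The quotient of these bounds tends to $3/2-1/(2d)$ as $B\to\infty$. Taking $d$ large proves the theorem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:steep}]
Note that $1/2\ge\gamma_1>\dots>\gamma_K>0$. For $S>2d^2$, every task is strictly faster on its own block than elsewhere. As in the previous proof, the instance is regular and Lemma~\ref{lem:force} applies.

Auxiliary tasks have gain $0$ on their listed workers, and assigning them changes nothing. In the rest of the proof, ``task'' means an original task. We measure marginal costs in units of $S$ and omit errors of order $d^2/S$. Every comparison used below has a margin of at least $1/(2K)$, so the errors are harmless for large $S$.

Call a worker \emph{empty} if no task has been assigned to it. Let $u_\ell$ be the number of unassigned tasks of block $\ell$. On each worker of its block, an unassigned task adds $1$ to the marginal cost of every other task listed there. An assigned task adds at least $d$ on its worker. Hence an unassigned task $(\ell,k)$ has marginal cost $d+u_\ell-1$ on an empty worker of block $\ell$.

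Suppose all workers of block $\ell$ are empty. Then the task has gain $0$ on each of them. If it is listed on block $t=\ell-k$, its gain on an empty worker of that block is
\begin{equation}\label{eq:gain}
u_\ell-1-\min\{k,d-2\}-u_t+\gamma_t ,
\end{equation}
and its gain on a nonempty one is smaller by at least $d$.

We show by induction on $t\le K$ that the tasks of round $t$ are assigned directly after those of the earlier rounds, and that they go to block $t$. These tasks are $(t+k,k)$ for $0\le k<d$. When the round begins, $u_\ell=\min\{d,\ell-t+1\}$ for $\ell\ge t$, and all workers of these blocks are empty.

First consider a task $(\ell,k)$ of a round $t'>t$, at a moment when only tasks of rounds up to $t$ have been assigned, all to blocks up to $t$. Its gain on its own block is $0$. Suppose it is listed on block $t'\ne\ell$. If $k=d-1$, then $u_\ell\le d$ and $u_{t'}\ge1$. If $k\le d-2$, then $u_\ell\le\min\{d,t'+k-t+1\}$ and $u_{t'}\ge\min\{d,t'-t\}$, so $u_\ell-u_{t'}\le k+1$. In both cases, \eqref{eq:gain} bounds its gain by $\gamma_{t'}<\gamma_t$.

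Round $t$ now proceeds in three stages.
\begin{enumerate}
\item Initially $u_t=1$. By~\eqref{eq:gain}, task $(t+d-1,d-1)$ has gain $\gamma_t$ on block $t$. The other tasks of the round have no positive gain. So this task goes to block $t$.
\item Task $(t,0)$ now has marginal cost $2d$ on one worker of its block and $d$ on the others. Its gain on an empty worker is $1$, which is the largest gain. It goes to such a worker.
\item Now $u_t=0$. Each of the remaining $d-2$ tasks of the round has gain $\gamma_t$ on every empty worker of block $t$. There are $d-2$ such workers, and the tasks fill them.
\end{enumerate}
This completes the induction.

For $t\le K$, task $(t+k,k)$ thus has service time at least $S(d+k-2)$. The cost is at least $KSd(3d-5)/2$. Giving each task its own worker in its own block shows that $\OPT\le(K+d)d^2(S+d)+1$. Letting $S$, then $K$, then $d$ tend to infinity gives the ratio $3/2$.
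\end{proof}

\section{Proofs for Section~\ref{sec:tree}}\label{app:tree}
\subsection{Proof of Lemma~\ref{lem:trap}}
\begin{proof}
We have $w_ha_h=D^ha_0$. In a home-free schedule, the children of a tree worker $i$ at height $h+1$ contribute
\begin{equation}\label{eq:star}
w_ha_h\Big(\frac{X_i(X_i+1)}2+(D-X_i)N\Big)+\beta_iX_i .
\end{equation}
Here $\beta_i\in[0,1)$ accounts for their interaction with the auxiliary tasks, and $\beta_i=0$ in the tree instance. The rest of the cost is nonnegative and is the same in all home-free schedules.

(a) Put $\Lambda=D^KNa_0$. The expression in parentheses in~\eqref{eq:star} is at least $DN-N^2/2$. Each copy of the tree has $D^{K-h-1}$ workers at height $h+1$. Summing over $h=0,\dots,K-1$, the cost per copy is at least
\[
K\Lambda\Big(1-\frac N{2D}\Big)\ge K\Lambda\Big(1-\frac1{2r(r-1)}\Big).
\]
For comparison, put each leaf task on a private worker and every other task on the worker of its own node. In both instances, the service time on a home is at most $(r-1+2\eta)Na_{h-1}$. Per copy, the leaves cost $\Lambda$, each of the at most $K$ other levels costs at most $\Lambda(r-1+2\eta)/r$, and the auxiliary tasks add less than $1\le\Lambda$. The total per copy is at most
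\[
\Lambda\Big(3+K\frac{r-1}r\Big)\le\Lambda(K+6)\frac{r-1}r .
\]
Dividing the two bounds proves~(a).

(b) Moving a task changes the cost by the difference of its two marginal costs. In a trapped schedule, a task at height $h$ has marginal cost below $w_hNa_h+1$ on its present worker. By~\eqref{eq:block}, its marginal cost on a home is at least $w_hNa_h+1$. So no improving move goes to a home, and none goes to an unlisted worker. By~\eqref{eq:star}, a move from a private worker to the parent $i$ improves only if $X_i\le N-2$. A move from $i$ to a private worker improves only if $X_i=N$. Both moves keep the schedule trapped.

The cost strictly decreases, so the search ends. At the end $0<X_i<D$, and changing $X_i$ by one does not lower~\eqref{eq:star}. This function is convex in $X_i$, so the final schedule $\sigma$ is a cheapest home-free schedule.

Let $\sigma'$ differ from $\sigma$ in fewer than $\eta N/2$ tasks. If $\sigma'$ uses an unlisted pair, it costs more than $\sigma$. Otherwise, note that $X_i>(1-\eta)N$ for all $i$ in $\sigma'$. Move the tasks that are on homes to private workers, one at a time. These moves change no $X_i$, so each of them lowers the cost by~\eqref{eq:block}. The result is home-free. Hence $\sigma'$ costs at least as much as $\sigma$.
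\end{proof}

\subsection{Proof of Theorem~\ref{thm:random}}
In the forest instance, $D=2N$, $w_h=N^h$, and $a_h=2a_{h-1}$.

\begin{lem}\label{lem:regular}
The forest instance without its auxiliary tasks is regular.
\end{lem}
\begin{proof}
The service times on a block at height $h$ are distinct multiples of $N$ in the range $[Na_{h-1},(1+2\eta)Na_{h-1}]$. On a tree worker $i$ at height $h$, define the price
\[
\pi_i(t)=\frac{w_{h-1}}{a_{h-1}}(Na_{h-1}-t)^+,\qquad
\Pi_i=\int_0^\infty\pi_i(t)\,dt=\frac12w_hNa_{h-1}.
\]
On private workers, set $\pi_i=0$ and $\Pi_i=0$. The \emph{charge} of the rectangle $(i,j,s)$ is $w_j(s+p_{ij})+\int_s^{s+p_{ij}}\pi_i(t)\,dt$. Let $\alpha_j$ be the least charge of a rectangle of task $j$. By the capacity constraints, every feasible solution has value at least $\sum_j\alpha_j-\sum_i\Pi_i$. Equality requires that only rectangles of least charge are used. For a task at height $h$, the charges are as follows.
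\begin{itemize}
\item On a private worker, the charge is $w_h(s+Na_h)$.
\item On the parent, it is at least $w_h(s+a_h)+w_h(Na_h-s-a_h/2)>w_hNa_h$.
\item On a home $i$, it is $w_h(s+p_{ij})+\Pi_i-\int_0^s\pi_i(t)\,dt$. Since $\pi_i(t)<w_h$ for $t>0$, the unique minimum is at $s=0$. This minimum is the same on all homes and is at most $(3/2+2\eta)w_hNa_{h-1}<w_hNa_h$.
\end{itemize}
So the rectangles of least charge start at time $0$. They lie on the private worker for a leaf task and on the homes for any other task. A feasible solution that uses only these rectangles has load $1$ on each tree worker throughout the support of its price, because each block has $N$ tasks and $N$ workers. Such solutions exist and attain the bound, so they are exactly the optimal ones.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:random}]
By Lemma~\ref{lem:force}, the LP optimum is unique. Each non-leaf task has mass $1/N$ on each of its homes, and no task has mass on its parent.

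\emph{Step 1 (balanced orders).}
For a tree worker $i$, label the $N$ tasks of its block by $+1$, its $2N$ children by $-1$, and all other tasks by $0$. Call an order \emph{balanced} if, for every $i$, the labels in every contiguous segment sum to less than $\eta N/4$.

Fix $i$ and restrict the order to the $3N$ tasks with nonzero labels. The sum $Y$ over a fixed range of $\ell$ positions is a sum of labels sampled without replacement. The expectation of a continuous convex function of such a sum is at most the corresponding expectation for sampling with replacement~\cite[Theorem~4]{Hoeffding}. Hence
\[
E[2^Y]\le\Big(\frac13\cdot2+\frac23\cdot\frac12\Big)^\ell=1 .
\]
By Markov's inequality and a union bound, the order is balanced with probability at least $1-9mN^2\,2^{-\eta N/4}$.

\emph{Step 2 (marginal costs).}
Fix a balanced order. Let $H_i$ be $X_i$ plus the number of unassigned tasks in the block of $i$. Initially $H_i=N$. Suppose that no task has yet been assigned to a home, and consider a child of $i$ at height $h$. Each unassigned task of the block of $i$ adds $w_{h+1}a_h/N=w_ha_h$ to its marginal cost on $i$. That marginal cost is therefore
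\[
w_ha_h(1+H_i)+\beta_i,\qquad 0\le\beta_i<1 .
\]
So the child strictly prefers $i$ to its private worker if $H_i\le N-2$, and strictly prefers the private worker if $H_i\ge N$.

Next consider an unassigned task at height $h$ and one of its homes $i$. Every child on $i$, and every other unassigned task of the block, adds at least $w_ha_{h-1}$ to its marginal cost on $i$. That marginal cost is at least the value in~\eqref{eq:block} with $X_i$ replaced by $H_i-1$. So the task does not choose $i$ if $H_i-1>(1-\eta)N$.

\emph{Step 3 (the invariant).}
As long as no task has gone to a home, we claim that
\begin{equation}\label{eq:inv}
N-1-\eta N/4<H_i\le N\qquad\text{for every tree worker }i.
\end{equation}
The upper bound holds because a child joins $i$ only if $H_i\le N-1$. For the lower bound, suppose that $H_i\le N-2$ now, and consider the steps since the last moment at which $H_i\ge N-1$. The first of them assigned a task of the block of $i$. Every child of $i$ assigned in these steps saw $H_i\le N-2$ and so joined $i$. Thus the decrease of $H_i$ equals the sum of the labels in this segment, which is less than $\eta N/4$. This proves~\eqref{eq:inv}.

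Since $\eta N\ge4$, \eqref{eq:inv} gives $H_i-1>(1-\eta)N$. So the next task does not go to a home either. By induction, no task ever does. At the end $X_i=H_i$, and~\eqref{eq:inv} shows that the schedule is trapped.

\emph{Step 4 (parameters).}
Choose $K$ with $\frac32\cdot\frac K{K+6}\ge\frac32-\xi$ and apply Lemma~\ref{lem:trap}. For fixed $K$, both $n$ and $m$ are bounded by polynomials in $N$. So there is $c>0$ such that $n^c<\eta N/2$ and $9mN^22^{-\eta N/4}\le2^{-n^c}$ for all large $N$.
\end{proof}

\subsection{Proofs of Lemma~\ref{lem:LPI} and Theorem~\ref{thm:every}}
\begin{proof}[Proof of Lemma~\ref{lem:LPI}]
We construct a feasible solution and a matching lower bound, and then examine the case of equality.

\emph{Step 1 (rounded times).}
Let $\lambda(t)=\tau_{\ell-1}$ for $t\in I_\ell$. Then $\lambda(t)=0$ for $t\le\delta$. For $t>\delta$ we have $t/2\le\lambda(t)<t$, and also $\lambda(rt)=r\lambda(t)$ because $r$ is a power of $1+\epsilon$. In particular, $\lambda(rt)\ge r\lambda(t)$ for all $t>0$. For $0\le h<K$, put
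\[
G_h(X)=\int_0^X\frac{\lambda(ua_h)}{a_h}\,du .
\]
This is non-decreasing in $h$. If children at height $h$ with total mass $X$ fill the earliest intervals of their parent, then the sum of $x_{ij\ell}\tau_{\ell-1}$ over this mass is $a_hG_h(X)$. Consider the equation
\begin{equation}\label{eq:bal}
2G_h(X)=X+(D-X)N .
\end{equation}
The left side minus the right side is continuous and strictly increasing in $X$. It is negative at $X=N$, since $2G_h(N)\le N^2$ and $D\ge2N$. It is positive at $X=D$, since $\delta\le1$ gives $2G_h(D)\ge(D^2-1)/2>D$. So~\eqref{eq:bal} has a unique solution $X_h^*\in(N,D)$, and $X_h^*$ is non-increasing in $h$. Define
\[
t_h=\lambda(X_h^*),\qquad\theta_h=\frac{2(N-1)}{2t_h+N-1},\qquad\mu_h=1-\frac{\theta_h}2 .
\]
Then $t_h>N/2$ and $\lambda(X_h^*a_h)=t_ha_h$. Since $t_h$ is non-increasing in $h$,
\begin{equation}\label{eq:theta}
0<\theta_h<1,\qquad\theta_ht_h=\mu_h(N-1),\qquad\theta_h\ge\theta_{h-1},\qquad\mu_h\le\mu_{h-1}.
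\end{equation}

\emph{Step 2 (a lower bound).}
On a tree worker $i$ whose children are at height $h$, define the price
\[
\pi_{i\ell}=\frac{\theta_hw_h}{a_h}(t_ha_h-\tau_{\ell-1})^+ .
\]
On private workers, set $\pi_{i\ell}=0$. For a task $j$ at height $h$, define
\[
c_{ij\ell}=w_h(\theta_h\tau_{\ell-1}+\mu_hp_{ij})+p_{ij}\pi_{i\ell},\qquad\alpha_j=\mu_hw_hNa_h .
\]
We check that $c_{ij\ell}\ge\alpha_j$ in all cases.
\begin{itemize}
\item On a private worker, $c_{ij\ell}=\alpha_j+w_h\theta_h\tau_{\ell-1}$. Equality holds exactly for $\ell=0$.
\item On the parent, $c_{ij\ell}=w_h(\theta_h\max\{\tau_{\ell-1},t_ha_h\}+\mu_ha_h)\ge\alpha_j$ by~\eqref{eq:theta}. Equality holds exactly when $\tau_{\ell-1}\le t_ha_h$.
\item On the home, \eqref{eq:smith} and~\eqref{eq:theta} give
\begin{align*}
c_{ij\ell}&\ge w_h\Big(\mu_hb_h+\theta_{h-1}\tau_{\ell-1}+\theta_{h-1}(t_{h-1}a_{h-1}-\tau_{\ell-1})^+\Big)\\
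&\ge w_h\big(\mu_hb_h+\mu_{h-1}(N-1)a_{h-1}\big)\\
&\ge\mu_hw_h\big(b_h+(N-1)a_{h-1}\big)>\alpha_j .
\end{align*}
The last inequality follows from~\eqref{eq:block} and $N-1>(1-\eta)N$.
\item On an unlisted worker, $c_{ij\ell}\ge w_hZ/2>\alpha_j$.
\end{itemize}
Combine the two constraints~\eqref{I:b} of each task with coefficients $\theta_h$ and $1-\theta_h$, and use~\eqref{I:a}. This shows that every feasible solution satisfies
\begin{equation}\label{eq:dual}
\sum_jw_jC_j\ge\sum_{i,j,\ell}c_{ij\ell}x_{ij\ell}-\sum_{i,\ell}\pi_{i\ell}|I_\ell|\ge\sum_j\alpha_j-\sum_{i,\ell}\pi_{i\ell}|I_\ell| .
\end{equation}
Equality holds throughout if and only if three conditions are met: both constraints~\eqref{I:b} are tight for every task, every interval with a positive price is full, and $x_{ij\ell}>0$ only when $c_{ij\ell}=\alpha_j$.

\emph{Step 3 (the bound is attained).}
For each tree worker, let its children, at height $h$, share the time $(0,X_h^*a_h]$ equally in every interval. Put the remaining mass of each child into interval $I_0$ of its private workers, which have enough capacity. By~\eqref{eq:bal}, the right sides of the two constraints~\eqref{I:b} are equal for each task. Let $C_j$ be their common value. All three conditions for equality in~\eqref{eq:dual} hold.

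\emph{Step 4 (all optimal solutions).}
It follows that every optimal solution meets the three conditions. So it uses no home and no unlisted pair, and it uses private workers only in $I_0$. On a tree worker $i$, the intervals with $\tau_{\ell-1}<t_ha_h$ are full and those with $\tau_{\ell-1}>t_ha_h$ are empty. Thus the children fill the earliest intervals. Since both constraints~\eqref{I:b} are tight, summing over the children of $i$ gives
\[
a_hG_h(X_i)=\frac{a_h}2\big(X_i+(D-X_i)N\big).
\]
This is~\eqref{eq:bal}, so $X_i=X_h^*>N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:every}]
Use the tree instance. We show that, throughout the rounding, all mass is on parents and private workers, and $X_i\ge N-1$ for every tree worker $i$. This holds initially by Lemma~\ref{lem:LPI}.

Let task $j$ at height $h$, with parent $i$, be assigned next. By~\eqref{eq:block} it does not choose its home. Its marginal cost is $w_ha_h(1+X_i-y_{ij})$ on $i$ and $w_hNa_h$ on a private worker. If it chooses $i$, then $X_i$ does not decrease. If it chooses a private worker, then $1+X_i-y_{ij}\ge N$, so the new value of $X_i$ is at least $N-1$. The invariant is preserved.

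Now consider the last child that is assigned to $i$. Its choice shows that $X_i\le N$ just after this step, and $X_i$ does not increase later. So the final schedule is home-free and has $X_i\in\{N-1,N\}$ for all $i$. It is trapped, and these two values minimize~\eqref{eq:star} over the integers. By the proof of Lemma~\ref{lem:trap}(b), local search makes no move from it. The schedule is therefore $k$-optimal for every $k<\eta N/2$.

Choose $K$ with $\frac K{K+6}\rho(r)\ge\rho(r)-\xi$ and apply Lemma~\ref{lem:trap}(a). For fixed $K$ and $r$, the number $n$ is bounded by a polynomial in $N$. So $n^c<\eta N/2$ for some $c>0$ and all large $N$. Finally, $2\le r<2(1+\epsilon)$ gives $(r-2)/(r-1)<2\epsilon$, and hence $\rho(r)\ge3/2-2\epsilon^2$.
\end{proof}

\section{Proof of Theorem~\ref{thm:gap}}\label{app:gap}
\begin{proof}
Put $\kappa=1+\epsilon/2$.

\emph{Lower bound.}
Let $X=\nu(1+\epsilon)^L$ for a large integer $L$, and put $N=\lceil X\rceil$ and $D=\lceil(1+1/\kappa)N\rceil$. There are $D$ tasks of weight $1$. Each has service time $1$ on one shared worker and service time $N$ on each of $\lceil N/\nu\rceil$ private workers. Thus $\delta=\nu$ and $X=\tau_L$. A schedule with $k$ tasks on the shared worker costs at least
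\[
\frac{k(k+1)}2+(D-k)N\ge DN-\frac{N^2}2\ge\Big(\frac12+\frac1\kappa\Big)N^2 .
\]
In the LP, let the tasks share the intervals $I_0,\dots,I_L$ of the shared worker equally. Put the remaining mass into $I_0$ on the private workers. Since $\tau_\ell+\tau_{\ell-1}=2\kappa\tau_{\ell-1}$ for $\ell\ge1$,
\[
G:=\sum_{i,j,\ell}x_{ij\ell}\tau_{\ell-1}=\sum_{\ell=1}^L\frac{\tau_\ell^2-\tau_{\ell-1}^2}{2\kappa}\le\frac{N^2}{2\kappa},\qquad
Q:=\sum_{i,j,\ell}x_{ij\ell}p_{ij}=X+(D-X)N\le\frac{N^2}\kappa+3N .
\]
All tasks are treated alike, so $LP_I^*\le\max\{G+Q/2,Q\}\le N^2/\kappa+3N$. As $L\to\infty$, the quotient of the two bounds tends to $1+\kappa/2=3/2+\epsilon/4$.

\emph{Upper bound.}
Take an optimal LP solution. Let each task independently choose $(i,\ell)$ with probability $x_{ij\ell}$ and then a uniform time in $I_\ell$. Sequence the tasks of each worker by these times. By~\eqref{I:a}, a task with time $t$ is preceded by expected work at most $t$. Its expected completion time, given $(i,\ell)$, is therefore at most
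\begin{align*}
\Phi_i+p_{ij}+\frac{\tau_{\ell-1}+\tau_\ell}2
&\le\Phi_i+\kappa\tau_{\ell-1}+\Big(1+\frac\nu2\Big)p_{ij}\\
&\le\kappa\Big(\Phi_i+\tau_{\ell-1}+\frac{p_{ij}}2\Big)+\Big(1-\frac\kappa2+\frac\nu2\Big)(\Phi_i+p_{ij}).
\end{align*}
Both coefficients are nonnegative, and they sum to $3/2+\epsilon/4+\nu/2$. By~\eqref{I:b}, the expected cost is at most $(3/2+\epsilon/4+\nu/2)LP_I^*$. Sequencing by Smith's rule can only lower it, so the same bound holds for $F(y)$. EDTS never increases $F$.
\end{proof}

\end{document}
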